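\documentclass[12pt,paper=a4]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\bar S}
\newcommand{\tW}{\widetilde W}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Sharp horizon constraints for a large investor's liquidation under stochastic liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strongly the liquidation time $\tau$ must be constrained to keep expected proceeds bounded in a model of Becherer, Bilarev and Frentrup. The model has multiplicative impact, Ornstein--Uhlenbeck liquidity and an independent driftless Black--Scholes price with volatility $\sigma$. Under their constraint $\EE[\tau]\le\eta$ the value is infinite for every $\eta>0$, which disproves their optimality theorem for this problem. For constraints $\EE[\Phi(\tau)]\le K$ with $K>\Phi(0)$ and $\Phi(t)\asymp\exp(\sigma^2t/2+\sigma c(t)\sqrt t)$, where $c$ is continuous, monotone and bounded above, we prove necessary and sufficient integral tests for a finite value. For constant $c$, the value is finite exactly when $c>1$. If only sales are allowed and $c(t)=-b\sqrt{\log\log t}$, it is finite exactly when $b\le1$. Impact fixing strategies remain suboptimal even when the value is finite.

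\vspace*{2ex}
MSC2020 subject classifications: 60G40, 60G44, 91G80, 93E20
\end{abstract}

\section{Introduction}

A recurring question in stochastic control with a free terminal time is how much that time has to be restricted for the problem to have a finite value. A deterministic deadline is the safest choice. A bound on the expected time is more flexible and preserves time homogeneity, see e.g.\ \cite{AKK19}. But if rewards are proportional to an exponential martingale, most of their expectation can come from events of very small probability, on which such a bound has little effect.

Our application is the liquidation of a large position in an illiquid asset. Becherer, Bilarev and Frentrup \cite{BBF} show that a large investor's proceeds are continuous in Skorokhod's $M_1$ topology, and thereby define proceeds for strategies of infinite variation. Their example for the need of such strategies is a liquidation problem with stochastic liquidity under the constraint $\EE[\tau]\le\eta$. Theorem~5.2 in \cite{BBF} asserts that it is solved by a strategy which keeps the impact at a constant level. A discounted variant with monotone strategies is solved in \cite{BBF18}. Later work on execution with strategies of infinite variation, such as \cite{AKU20,AKU22,HK21,NV26}, uses additive impact and a deterministic deadline. We are not aware of a study of which constraints on a random horizon are sufficient under multiplicative impact.

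We contribute a sharp answer for the model of \cite{BBF}. Example~\ref{ex:block} shows that the expectation constraint is not sufficient: single block sales already have unbounded expected proceeds. Hence \cite[Thm.~5.2]{BBF} does not hold as stated. The stability results of that paper are not affected. We then consider constraints $\EE[\Phi(\tau)]\le K$ with $\Phi(t)\asymp\exp(\sigma^2t/2+\sigma c(t)\sqrt t)$, for continuous monotone $c$ bounded above. Our main Theorems~\ref{thm:general} and~\ref{thm:monotone} characterize finiteness of the value, for general and for monotone strategies. The borderline weights are
\[
 \exp\Big(\frac{\sigma^2t}{2}+\sigma\sqrt t\Big)
 \qquad\text{and}\qquad
 \exp\Big(\frac{\sigma^2t}{2}-\sigma\sqrt{t\log\log t}\Big),
\]
respectively. The value is infinite at the first and finite at the second. Neither weight depends on the resilience, on the volatility of liquidity or, within the class of \cite{BBF}, on the impact function. For general strategies we also find the order of growth of the value under an additional deadline $T\to\infty$. Finally, Theorem~\ref{thm:fixing} shows that a stronger moment constraint does not restore the optimality of impact fixing strategies.

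The exponent $\sigma^2t/2$ is that of Novikov's condition \cite{Nov72}. Its known refinements by lower functions \cite{KS83,CS01,Ruf13} ensure that $\tau$ stays finite under the measure which has the asset as num\'eraire. This is not enough here, since we need the largest possible tail of $\tau$ under that measure, up to a constant factor. Proposition~\ref{prop:tail} identifies it. The proof combines a change of measure, in the spirit of \cite{Ruf13}, with estimates for Brownian motion above square-root boundaries. The latter, including the critical role of the boundary $\sqrt t$, go back to \cite{Bre67,She67,Uch80}. The rule which attains the largest tail is a stop-loss order. In statistical terms it is a one-sided sequential probability ratio test \cite{Wald47} with a moving threshold.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:finite} contains the counterexample and the integral tests, and Section~\ref{sec:fixing} treats impact fixing strategies. In Section~\ref{sec:examples} we evaluate the tests for particular constraints. Estimates for the Ornstein--Uhlenbeck process are proved in the appendix.

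\section{A model for liquidation under stochastic liquidity}\label{sec:model}

The model is that of \cite[Sect.~5.3]{BBF}. Let $(W,B)$ be a two-dimensional Brownian motion on a filtered probability space $(\Omega,\cF,(\cF_t),\PP)$ with the usual conditions. The unaffected price is $\bS_t=\exp(\sigma W_t-\sigma^2t/2)$ with $\sigma>0$. The investor's position is a semimartingale $\Theta$ with $\Theta_{0-}=\theta\in\RR$. It drives the impact process
\[
 \dd Y_t=-\beta Y_t\dd t+\hat\sigma\dd B_t+\dd\Theta_t,\qquad Y_{0-}\in\RR,
\]
where $\beta,\hat\sigma>0$, and the observed price is $f(Y_t)\bS_t$. We write $X$ for the Ornstein--Uhlenbeck process to which $Y$ reduces when $\Theta\equiv\theta$. The impact which would remain after closing the position, $Z:=Y-\Theta$, is continuous and satisfies
\begin{equation}\label{eq:Z}
 \dd Z_t=-\beta Y_t\dd t+\hat\sigma\dd B_t,\qquad Z_0=Y_{0-}-\theta .
\end{equation}

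The impact function $f\in C^3(\RR)$ is positive with $f(0)=1$. As in \cite{BBF}, we assume that $0<\lambda_{\min}\le f'/f\le\lambda_{\max}$, that $(f'/f)'$ is bounded, and that
\[
 k(y):=\frac{\hat\sigma^2}{2}\frac{f''(y)}{f(y)}-\beta-\beta y\frac{f'(y)}{f(y)}
\]
is strictly decreasing. An example is $f(y)=e^{\lambda y}$ with $\lambda>0$. Put $F(y):=\int_{-\infty}^yf(x)\dd x$ and $\psi(y):=-\beta yf(y)+\hat\sigma^2f'(y)/2$. These functions grow at most exponentially. Since $\psi'=fk$, the function $\psi$ is maximal at the unique zero $y^*$ of $k$ and concave on $[y^*,\infty)$. Let
\[
 \bar\psi:=\sup_{y>0}\psi(y)=\psi(y^*\vee0)\ge\psi(0)>0 .
\]

The proceeds of $\Theta$ are
\begin{align*}
 L_t={}&F(Y_{0-})-\bS_tF(Y_t)+\int_0^t\bS_s\psi(Y_s)\dd s\\
 &+\sigma\int_0^t\bS_sF(Y_{s-})\dd W_s+\hat\sigma\int_0^t\bS_sf(Y_{s-})\dd B_s .
\end{align*}
If $\Theta$ has finite variation, with continuous part $\Theta^c$, It\^o's formula turns this into
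\begin{equation}\label{eq:fv}
 L_t=-\int_0^t\bS_sf(Y_s)\dd\Theta^c_s-\sum_{0\le s\le t}\bS_s\big(F(Y_s)-F(Y_{s-})\big).
\end{equation}

A pair $(\Theta,\tau)$ is \emph{admissible} if $\tau$ is a finite stopping time, $\Theta_t=0$ for $t\ge\tau$, and the integrability conditions of \cite{BBF} hold. These are that $\tau\bS_\tau$ and $L_\tau^-$ are integrable and that
\begin{equation}\label{eq:UI}
 \int\bS F(Y_-)\dd W,\qquad\int\bS f(Y_-)\dd B,\qquad\bS,\qquad\bS B,
\end{equation}
stopped at $\tau$, are uniformly integrable martingales. The expected proceeds of an admissible pair are finite and equal
\begin{equation}\label{eq:J}
 J(\Theta):=\EE[L_\infty]=F(Y_{0-})+\EE\Big[\int_0^\tau\bS_t\psi(Y_t)\dd t-\bS_\tau F(Z_\tau)\Big].
\end{equation}

To constrain the horizon, fix a continuous, non-decreasing and unbounded \emph{weight} $\Phi$ on $[0,\infty)$ with $\Phi(0)=1$, and a constant $K>1$. Let $\cT$ be the set of stopping times with $\EE[\Phi(\tau)]\le K$. For $T\in[1,\infty]$ define
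\[
 V_T:=\sup\{J(\Theta)\mid(\Theta,\tau)\text{ admissible},\ \tau\in\cT,\ \tau\le T\},\qquad V:=V_\infty .
\]
For $\theta>0$, let $V^{\mathrm{mon}}$ be defined like $V$, but over non-increasing $\Theta$ only. The problem in \cite{BBF} is the case $\Phi(t)=1+t$, $K=1+\eta$.

We write $\QQ[A]:=\EE[\bS_t\one_A]$ for $A\in\cF_t$, $t<\infty$. This \emph{share measure} will be used on bounded time intervals only. With $\tW_t:=W_t-\sigma t$, the pair $(\tW,B)$ is a Brownian motion under $\QQ$, and
\begin{equation}\label{eq:SQ}
 \bS_t=\exp(\sigma\tW_t+\sigma^2t/2).
\end{equation}
Constants $C\in(0,\infty)$ may change from line to line. They may depend on the model and the constraint, but not on $t$, $T$ or the strategy. The symbol $\asymp$ means that a ratio is bounded away from $0$ and $\infty$.

\section{Finiteness of the value under various constraints}\label{sec:finite}

\begin{example}[The expectation constraint gives an infinite value]\label{ex:block}
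Let $\theta,\eta>0$ and $a:=e^{-\sigma^2\eta/2}$. The time $\tau_a:=\inf\{t\mid\bS_t\le a\}$ satisfies
\begin{equation}\label{eq:wald}
 \EE[\tau_a]=\eta,\qquad\QQ[\tau_a>t]=1-a\,\PP[\tau_a\le t]\ge1-a\quad\text{for all }t .
\end{equation}
Let $H_x:=\inf\{t\mid X_t\ge x\}$ and sell all shares in one block at $\tau:=\tau_a\wedge H_x\wedge T$, with $T<\infty$. Then $\EE[\tau]\le\eta$. The pair is admissible, because $\tau$ is bounded, $L\ge0$, and the stopped processes in \eqref{eq:UI} are square integrable martingales. By \eqref{eq:fv} and independence,
\[
 J(\Theta)=\EE_\QQ[F(X_\tau)-F(X_\tau-\theta)]\ge\theta f(x-\theta)(1-a)\,\PP[H_x\le T].
\]
The process $X$ is recurrent. Letting $T\to\infty$ and then $x\to\infty$ gives $V=V^{\mathrm{mon}}=\infty$. In particular no maximizer exists, contrary to \cite[Thm.~5.2]{BBF}.
\end{example}

\begin{remark}
The proof in \cite{BBF} bounds $J(\Theta)$ by a function of $\EE[\tau\bS_\tau]$, and then maximizes that function over $[0,\eta]$. But the constraint only bounds $\EE[\tau]$. The gap disappears if one admits only times independent of $W$, or if one imposes the constraint on $\EE[\tau\bS_\tau]$. Our question is what can be achieved by restricting the actual distribution of $\tau$.
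\end{remark}

We first show that the attainable proceeds grow linearly in
\[
 m(\tau):=\int_0^\infty\QQ[\tau>t]\dd t=\EE\Big[\int_0^\tau\bS_t\dd t\Big].
\]
Part a) is a linearized form of the convexity bound in \cite{BBF}.

\begin{lemma}\label{lem:rate}
\emph{a)} Every admissible pair satisfies $J(\Theta)\le\bar\psi\,m(\tau)+C$.

\emph{b)} For $\varepsilon>0$ there is $C_\varepsilon<\infty$ with the following property. Every bounded stopping time $\tau$ of the filtration of $W$ belongs to an admissible pair with $\Theta_t\ge0$ for $t\ge0$ and $J(\Theta)\ge(\bar\psi-\varepsilon)m(\tau)-C_\varepsilon$.
\end{lemma}

\begin{proof}
a) If $y^*\ge0$, this is immediate from \eqref{eq:J}. Otherwise $\alpha:=-\psi'(0)/\beta>0$. We have $\psi(y)\le\psi(0)-\alpha\beta y$ for $y\ge y^*$ by concavity, and then for $y<y^*$ because $\psi(y)\le\psi(y^*)$. So \eqref{eq:Z} gives
\[
 \int_0^\tau\psi(Y_t)\dd t-F(Z_\tau)\le\bar\psi\tau-\alpha\hat\sigma B_\tau-\alpha Z_0+\sup_z\big(\alpha z-F(z)\big),
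\]
and the supremum is finite. Multiply by $\bS_\tau$ and take expectations. Admissibility yields $\EE[\bS_\tau B_\tau]=0$ and $\EE[\bS_\tau\int_0^\tau\xi_t\dd t]=\EE[\int_0^\tau\bS_t\xi_t\dd t]$ for progressive $\xi\ge0$. The choices $\xi=1$ and $\xi=\psi(y^*)-\psi(Y)$ prove the claim.

b) Choose $y_0>0$ with $\psi(y_0)>(\bar\psi-\varepsilon)^+$. Let $\zeta$ solve
\begin{equation}\label{eq:zeta}
 \dd\zeta_t=-\beta(\zeta_t\vee y_0)\dd t+\hat\sigma\dd B_t
\end{equation}
with $\zeta_0=Z_0$. The process $\Theta_t:=(y_0-\zeta_t)^+\one_{\{t<\tau\}}$ is a semimartingale by Tanaka's formula. It gives $Y=\zeta\vee y_0$ before $\tau$, and $Z_\tau=\zeta_\tau$.

The drift in \eqref{eq:zeta} is at most $-\beta\zeta_t$. By comparison with an Ornstein--Uhlenbeck process, $\sup_t\EE[e^{p\zeta_t}]<\infty$ for all $p>0$. As $\tau$ is bounded, this implies admissibility. The drift is also at most $-\beta y_0$, so $\zeta_t\to-\infty$ a.s. Consequently $\EE[F(\zeta_t)]$ and $\EE[\psi(\zeta_t\vee y_0)]$ are bounded in $t$, and the latter converges to $\psi(y_0)$. Since $\zeta$ is independent of $(\bS,\tau)$, formula \eqref{eq:J} yields
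\[
 J(\Theta)\ge\int_0^\infty\QQ[\tau>t]\,\EE[\psi(\zeta_t\vee y_0)]\dd t-\sup_t\EE[F(\zeta_t)]
 \ge(\bar\psi-\varepsilon)m(\tau)-C_\varepsilon .\qedhere
\]
\end{proof}

\subsection{The liquidation time under the share measure}

Let $\gamma$ denote both the standard normal law and its density. For $a\in\RR$ put
\[
 \nu(a):=\inf\Big\{\frac12\int(u')^2\dd\gamma\ \Big|\ u\in C_c^\infty((a,\infty)),\ \int u^2\dd\gamma=1\Big\}.
\]
By Lemma~\ref{lem:nu}, $\nu$ is positive, strictly increasing and Lipschitz on every half-line $(-\infty,\bar a]$, with $\nu(0)=1/2$ and $\nu(1)=1$. A \emph{profile} is a continuous monotone function $c:[1,\infty)\to\RR$ which is bounded above. For continuous $c$ and $t\ge1$ define
\begin{equation}\label{eq:pc}
 \Phi_c(t):=\exp\Big(\frac{\sigma^2t}{2}+\sigma c(t)\sqrt t\Big),\qquad
 p_c(t):=\exp\Big(-\int_1^t\nu(c(s))\frac{\dd s}{s}\Big).
\end{equation}
By the Lipschitz property, a bounded perturbation $\tilde c$ of a profile $c$ satisfies
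\begin{equation}\label{eq:perturb}
 p_{\tilde c}\asymp p_c\qquad\text{if }\int_1^\infty|\tilde c(s)-c(s)|\frac{\dd s}{s}<\infty .
\end{equation}

Consider the stop-loss rule
\[
 \tau^*:=\inf\{t\ge0\mid\bS_t\le\Phi(t)/K\}.
\]
It is finite because $\bS_t\to0$ a.s. By continuity $\Phi(\tau^*)=K\bS_{\tau^*}$, and $\EE[\bS_{\tau^*}]\le1$. Thus $\tau^*$ and all smaller stopping times belong to $\cT$. For $\Phi\asymp\Phi_c$, the next result shows that $\tau^*$ has the largest $\QQ$-tail in $\cT$, up to a constant and for all times at once.

\begin{proposition}\label{prop:tail}
Let $c$ be a profile.

\emph{a)} If $\Phi_c=O(\Phi)$, then $\QQ[\tau>t]\le Cp_c(t)$ for all $\tau\in\cT$ and $t\ge1$.

\emph{b)} If $\Phi=O(\Phi_c)$, then $\QQ[\tau^*>t]\ge p_c(t)/C$ for all $t\ge1$.
\end{proposition}

\begin{proof}
Under $\QQ$, the process $U_r:=e^{-r/2}\tW_{e^r}$ is a stationary Ornstein--Uhlenbeck process with invariant law $\gamma$. It is Markov with respect to $(\cF_{e^r})$.

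a) The idea is that $\tW$ is very unlikely to make a late visit below a slightly lowered boundary before $\tau$. We decompose according to the last such visit. Let $\tilde c(s):=c(s)-s^{-1/4}$, and for $j\ge1$ put
\[
 \rho_j:=\inf\{s\ge e^{j-1}\mid\tW_s\le\tilde c(s)\sqrt s\},\qquad
 A_j:=\{\rho_j\le e^j,\ \rho_j<\tau\}\in\cF_{\rho_j\wedge e^j}.
\]
Let $A_0:=\Omega$. On $A_j$ with $j\ge1$, equation \eqref{eq:SQ} and the monotonicity of $\Phi$ give
\[
 \bS_{\rho_j}\le\Phi_c(\rho_j)\exp(-\sigma\rho_j^{1/4})\le C\Phi(\tau)\exp(-\sigma e^{(j-1)/4}).
\]
Therefore
\begin{equation}\label{eq:Aj}
 \QQ[A_j]=\EE[\bS_{\rho_j}\one_{A_j}]\le CK\exp(-\sigma e^{(j-1)/4}).
\end{equation}

Fix $n\ge1$. On $\{\tau>e^n\}$, take the largest $j\in\{1,\dots,n\}$ with $\rho_j\le e^j$, or $j=0$ if there is none. Then $A_j$ occurs. If $j<n$, then moreover $U_r>\tilde c(e^r)$ for all $r\in[j,n]$. Given $\cF_{e^j}$, the latter event has probability $q_j(U_j)$, where $\|q_j\|_{L^2(\gamma)}\le p_{\tilde c}(e^n)/p_{\tilde c}(e^j)$ by Lemma~\ref{lem:survival}. With $\bar\nu:=\nu(\sup c)$, the Cauchy--Schwarz inequality gives
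\[
 \QQ[\tau>e^n]\le\sum_{j=0}^n\QQ[A_j]^{1/2}\,\frac{p_{\tilde c}(e^n)}{p_{\tilde c}(e^j)}
 \le p_{\tilde c}(e^n)\sum_{j=0}^\infty e^{\bar\nu j}\,\QQ[A_j]^{1/2}.
\]
By \eqref{eq:Aj} and \eqref{eq:perturb}, this is at most $Cp_c(e^n)$. The same bound is trivial for $n=0$. For $t\in[e^n,e^{n+1}]$ use $p_c(e^n)\le e^{\bar\nu}p_c(t)$.

b) Choose $x_0$ with $\Phi\le e^{\sigma x_0}\Phi_c$ on $[1,\infty)$. By \eqref{eq:SQ}, for $s\ge1$,
\begin{equation}\label{eq:safe}
 \tW_s>x_0+c(s)\sqrt s\quad\text{implies}\quad\bS_s>\Phi(s)/K .
\end{equation}
Take $N$ from Lemma~\ref{lem:survival} with $\bar a=\sup c$, and let $D:=\{\tau^*>1,\ \tW_1>x_0+N\}$. Since $\Phi(0)<K$, this event describes a non-empty open set of paths of $\tW$ on $[0,1]$. Hence $\QQ[D]>0$. Applying Lemma~\ref{lem:survival} to $e^{-r/2}(\tW_{e^r}-x_0)$, $r\ge0$, we obtain
\begin{equation}\label{eq:lower}
 \QQ\big[D\cap\{\tW_s>x_0+c(s)\sqrt s\text{ for all }s\in[1,t]\}\big]\ge p_c(t)/C .
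\end{equation}
By \eqref{eq:safe}, $\tau^*>t$ on this event. Note that \eqref{eq:lower} itself holds for every profile and every $x_0$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{thm:general}
Let $\theta\in\RR$ and $\Phi\asymp\Phi_c$ on $[1,\infty)$ for a profile $c$. Then
\begin{equation}\label{eq:main}
 \frac1C\int_1^Tp_c(t)\dd t-C\ \le\ V_T\ \le\ C\int_1^Tp_c(t)\dd t+C,\qquad T\in[1,\infty].
\end{equation}
In particular, $V<\infty$ if and only if $\int_1^\infty p_c(t)\dd t<\infty$. The upper bound needs only $\Phi_c=O(\Phi)$. The lower bound needs only $\Phi=O(\Phi_c)$ and uses no short positions.
\end{theorem}

\begin{proof}
For $\tau\in\cT$ with $\tau\le T$, Proposition~\ref{prop:tail}~a) gives $m(\tau)\le1+C\int_1^Tp_c(t)\dd t$. The upper bound follows from Lemma~\ref{lem:rate}~a). For finite $T$, Proposition~\ref{prop:tail}~b) gives $m(\tau^*\wedge T)\ge C^{-1}\int_1^Tp_c(t)\dd t$. The lower bound follows from Lemma~\ref{lem:rate}~b) with $\varepsilon=\bar\psi/2$. It extends to $T=\infty$ because $V\ge V_T$.
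\end{proof}

An investor who can only sell does not earn at a constant rate. She profits from time by waiting for a high value of $X$. Let $v:=\hat\sigma^2/(2\beta)$ be the stationary variance of $X$. The relevant scales are the mutually inverse functions
\[
 x(t):=\sqrt{2v\log t}\quad(t\ge1),\qquad t(x):=e^{x^2/(2v)}\quad(x\ge0).
\]

\begin{theorem}\label{thm:monotone}
Let $\theta>0$ and $\Phi\asymp\Phi_c$ on $[1,\infty)$ for a profile $c$. Then $V^{\mathrm{mon}}<\infty$ if and only if
\begin{equation}\label{eq:test}
 \int_0^\infty f(x)\,p_c(t(x))\dd x<\infty .
\end{equation}
If \eqref{eq:test} fails, single block sales at bounded times in $\cT$ have unbounded expected proceeds.
\end{theorem}

\begin{proof}
Assume \eqref{eq:test}. Let $(\Theta,\tau)$ be admissible with $\Theta$ non-increasing and $\tau\in\cT$. Then $Y_t-X_t=\int_{[0,t]}e^{-\beta(t-s)}\dd\Theta_s\le0$. Write $X^*_t:=\max_{s\le t}X_s$. By \eqref{eq:fv} and optional projection, for $T<\infty$,
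\[
 \EE[L_T]\le\EE\Big[\int_{[0,\tau\wedge T]}\bS_tf(X^*_t)\dd(-\Theta_t)\Big]\le\theta\,\EE_\QQ[f(X^*_{\tau\wedge T})].
\]
The law of $X$ is the same under $\PP$ and $\QQ$. With $A$ from Lemma~\ref{lem:max}, Proposition~\ref{prop:tail}~a) gives, for $x\ge0$,
\begin{align*}
 \QQ[X^*_{\tau\wedge T}>x+A]&\le\QQ[\tau>t(x)]+\PP[X^*_{t(x)}>x+A]\\
 &\le Cp_c(t(x))+2e^{-(\lambda_{\max}+1)x}.
\end{align*}
Integrate this against $f'(x+A)\le Cf(x)\le Ce^{\lambda_{\max}x}$. It follows that $\EE[L_T]\le C$, and $J(\Theta)\le C$ by monotone convergence.

Now assume that \eqref{eq:test} fails. If $c$ were bounded below, $p_c(t(x))$ would decay at a Gaussian rate and \eqref{eq:test} would hold. So $c$ decreases to $-\infty$. Replacing $c$ by $c\wedge0$ changes $\Phi_c$ and $p_c$ only by bounded factors, so we may assume $c\le0$.

The investor will wait for a warning that $\tau^*$ is near, and then sell at the next high value of $X$. Let
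\[
 \delta(t):=(1+\log t)^{-2},\qquad\ell(t):=t\,\delta(t)^2,\qquad\hat c:=c+\delta .
\]
Then $\hat c$ is a profile, and $p_{\hat c}\asymp p_c$ by \eqref{eq:perturb}. Take $x_0$ as in \eqref{eq:safe}. For $1<T<\infty$, the warning time and the time of sale are
\begin{align*}
 \rho&:=T\wedge\inf\{t\ge1\mid\tW_t\le x_0+\hat c(t)\sqrt t\},\\
 \tau&:=\tau^*\wedge(\rho+\ell(\rho))\wedge\inf\{t\ge\rho\mid X_t\ge x(\rho)-1\}.
\end{align*}
We have $\tau\in\cT$ and $\tau\le2T$, so the block sale at $\tau$ is admissible as in Example~\ref{ex:block}. Let $D$ be the event in \eqref{eq:lower} for the profile $\hat c$. Then
\begin{equation}\label{eq:warning}
 \QQ[D\cap\{\rho>t\}]\ge p_c(t)/C,\qquad1\le t<T .
\end{equation}

With $I:=[\rho,\rho+\ell(\rho)]$, consider the events
\[
 G_1:=\Big\{\min_{t\in I}\tW_t>\tW_\rho-\sqrt{\ell(\rho)}\Big\},\qquad
 G_2:=\Big\{\max_{t\in I}X_t\ge x(\rho)-1\Big\}.
\]
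By the reflection principle, $\QQ[G_1\mid\cF_\rho]=\gamma((-1,1))>1/2$. By independence and Lemma~\ref{lem:max}, the conditional probability of $G_2$ given $W$ is at least $1/2$ on $\{\rho\ge s_0\}$.

On $D$ we have $\tW_t\ge x_0+\hat c(t)\sqrt t$ for $t\in[1,\rho]$. Since $\sqrt{\ell(\rho)}=\delta(\rho)\sqrt\rho$, on $D\cap G_1$ we also have
\[
 \tW_t>x_0+c(\rho)\sqrt\rho\ge x_0+c(t)\sqrt t,\qquad t\in I .
\]
The last step uses that $c$ is non-positive and non-increasing. By \eqref{eq:safe}, $\tau^*>\rho+\ell(\rho)$ on $D\cap G_1$. Hence $X_\tau\ge x(\rho)-1$ on $D\cap G_1\cap G_2$, and
\[
 J(\Theta)=\EE_\QQ[F(X_\tau)-F(X_\tau-\theta)]
 \ge\frac\theta4\,\EE_\QQ\big[f(x(\rho)-1-\theta)\one_{D\cap\{\rho\ge s_0\}}\big].
\]
The bounds on $f'/f$ imply $f(y-1-\theta)\ge F(y)/C$ for all $y$. So Fubini's theorem and \eqref{eq:warning} give, for $T>s_0$,
\[
 J(\Theta)\ge\frac1C\int_{x(s_0)}^{x(T)}f(x)\,p_c(t(x))\dd x .
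\]
This tends to infinity with $T$.
\end{proof}

\section{Suboptimality of impact fixing strategies}\label{sec:fixing}

Following \cite{BBF}, a pair $(\Theta,\tau)$ is \emph{impact fixing} if $Y$ equals a constant $\tilde\Upsilon$ on $[0,\tau)$ and
\[
 \tau=\inf\{t\ge0\mid Z_0-\beta\tilde\Upsilon t+\hat\sigma B_t=\Upsilon\}
\]
for some $\Upsilon\in\RR$. One might hope that such a pair is optimal once the constraint is strong enough to make $V$ finite. This fails for every weight, because it pays to move trading time from scenarios with a low price to scenarios with a high price.

\begin{theorem}\label{thm:fixing}
Let $\Phi$ be any weight and $K>1$. Every admissible impact fixing pair with $\tau\in\cT$ satisfies $J(\Theta)<V$.
\end{theorem}

\begin{proof}
If $\Upsilon\ne Z_0$, put $s:=1$ and $G:=\{\tau>1\}$. If $\Upsilon=Z_0$, then $\Theta_t=0$ for all $t\ge0$. In that case we replace $\tau=0$ by a constant $s>0$ with $\Phi(s)<K$, and put $G:=\Omega$. In both cases $\PP[G]>0$, the event $G\in\cF_s$ and the pair depend only on $B$, and $Z_s$ agrees on $G$ with a Gaussian variable.

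Let $A$ be an event determined by $\bS_s$, and let $s\le T<\infty$. By a \emph{switch on $A$ with horizon $T$} we mean the following change on $A\cap G$. Start \eqref{eq:zeta} at time $s$ from $Z_s$, with a fixed $y_0>0$ such that $\psi(y_0)>0$. Hold $(y_0-\zeta_t)^+$ shares on $[s,T)$, and liquidate at $T$. A switch preserves admissibility. Indeed, each stopped process in \eqref{eq:UI} becomes the original one, stopped earlier, plus a square integrable martingale with bounded horizon. The new contributions to $L_\tau$ and $\tau\bS_\tau$ are integrable.

Conditioning on $B$ in \eqref{eq:J} shows that a switch changes $J$ by $d(T)\,\EE[\bS_s\one_A]$, where
\[
 d(T):=\EE\Big[\one_G\Big(\int_s^T\psi(\zeta_t\vee y_0)\dd t-F(\zeta_T)-\int_s^\tau\psi(Y_t)\dd t+F(Z_\tau)\Big)\Big]
\]
is finite and does not depend on $A$. As in the proof of Lemma~\ref{lem:rate}~b), $d(T)\to\infty$ for $T\to\infty$. Fix $T$ with $d(T)>0$. A switch on $A$ with this horizon increases $\EE[\Phi(\tau)]$ by at most $\Phi(T)\PP[A]$. If $\Upsilon=Z_0$, it is therefore a feasible strict improvement whenever $\PP[A]>0$ is small.

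If $\Upsilon\ne Z_0$, then $\tau$ is unbounded, and so $\Delta:=\EE[(\Phi(\tau)-\Phi(s))\one_G]>0$. For small $\varepsilon>0$, let $A_1:=\{\bS_s\le\varepsilon\}$ and $A_2:=\{\bS_s\ge R\}$, where $R\ge1$ is determined by $\Phi(T)\PP[A_2]=\Delta\,\PP[A_1]$. Switch on $A_1$ with horizon $s$ and on $A_2$ with horizon $T$. The first switch lowers $\EE[\Phi(\tau)]$ by $\Delta\,\PP[A_1]$, so the constraint still holds. The expected proceeds change by at least
\[
 \PP[A_1]\Big(\frac{d(T)\Delta}{\Phi(T)}-\varepsilon|d(s)|\Big),
\]
which is positive for small $\varepsilon$.
\end{proof}

\begin{remark}
We do not decide whether a finite value $V$ is attained by some other strategy.
\end{remark}

\section{Application examples}\label{sec:examples}

\subsection{Expectation constraint with a distant deadline}

For the constraint of \cite{BBF}, the rate of divergence can be found exactly. This also extends Example~\ref{ex:block} to all initial positions, including $\theta=0$.

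\begin{proposition}
Under the constraint $\EE[\tau]\le\eta$ with $\eta>0$, for every $\theta\in\RR$,
\[
 \lim_{T\to\infty}\frac{V_T}{T}=\bar\psi\,\big(1-e^{-\sigma^2\eta/2}\big).
\]
\end{proposition}

\begin{proof}
The lower bound follows from \eqref{eq:wald} and Lemma~\ref{lem:rate}~b), applied to $\tau_a\wedge T$. For the upper bound we use the argument of Wald's bound on the expected length of a sequential test \cite{Wald47}. Let $\EE[\tau]\le\eta<t$, $u:=\PP[\tau>t]\le\eta/t$ and $q:=\QQ[\tau\le t]$. Jensen's inequality, on $\{\tau\le t\}$ and on its complement, gives
\[
 -\frac{\sigma^2\eta}{2}\le\EE[\log\bS_{\tau\wedge t}]\le(1-u)\log\frac{q}{1-u}+u\log\frac1u .
\]
Hence $\QQ[\tau>t]\le1-e^{-\sigma^2\eta/2}+o(1)$ for $t\to\infty$, uniformly in $\tau$. Now apply Lemma~\ref{lem:rate}~a).
\end{proof}

\subsection{Exponential constraints with general strategies}

Let $\Phi(t)\asymp\exp(\sigma^2t/2+\sigma c\sqrt t)$ with a constant $c\in\RR$. Then $p_c(t)=t^{-\nu(c)}$. Since $\nu$ is strictly increasing with $\nu(1)=1$, Theorem~\ref{thm:general} gives, for $T\to\infty$,
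\[
 V_T\asymp T^{1-\nu(c)}\ \text{ if }c<1,\qquad
 V_T\asymp\log T\ \text{ if }c=1,\qquad
 V<\infty\ \text{ if }c>1 .
\]
In particular, for $\Phi(t)=e^{\alpha t}$ the value is finite if and only if $\alpha>\sigma^2/2$. At Novikov's exponent $\alpha=\sigma^2/2$ we have $V_T\asymp\sqrt T$.

\subsection{Exponential constraints with monotone strategies}

Let $\theta>0$ and $\Phi\asymp\Phi_c$ with $c(t)=-b\sqrt{\log\log(t\vee e)}$ and $b>0$. By Lemma~\ref{lem:nu}, $\nu(c(e^r))\asymp r^{-b^2/2}\sqrt{\log r}$ for large $r$. Consider
\[
 -\log p_c(t(x))=\int_0^{x^2/(2v)}\nu(c(e^r))\dd r\qquad\text{for }x\to\infty .
\]
If $b\le1$, this is at least $x\sqrt{\log x}/C$. If $b>1$, it is $o(x)$. Since $e^{\lambda_{\min}x}\le f(x)\le e^{\lambda_{\max}x}$ for $x\ge0$, Theorem~\ref{thm:monotone} shows that
\[
 V^{\mathrm{mon}}<\infty\quad\text{if and only if}\quad b\le1 .
\]
The proof of finiteness uses only $\Phi_c=O(\Phi)$, so it covers all larger weights, including those with $b\le0$. Thus at Novikov's exponent the value is finite for a pure seller, but infinite once intermediate purchases are allowed.

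For $1<b\le\sqrt2$ we still have $p_c(t)\to0$. By Proposition~\ref{prop:tail}~a), every $\tau\in\cT$ then satisfies $\EE[\bS_\tau]=\lim_t\QQ[\tau\le t]=1$, in agreement with \cite{KS83,CS01,Ruf13}. So block sales can have unbounded expected proceeds even when the constraint forces the stopped price to be a uniformly integrable martingale.

\appendix
\section{Appendix}

Let $U$ be the diffusion with generator $\frac12(u''-yu')$, which is reversible with respect to $\gamma$. Let $P^a_h$ be its semigroup when it is killed on entering $(-\infty,a]$. Then $P^a_h$ is self-adjoint on $L^2(\gamma)$ with norm $e^{-\nu(a)h}$. The estimates below are of a classical kind, cf.\ \cite{Bre67,Uch80}. We prove them because we need bounds which are uniform over the boundary.

\begin{lemma}[Principal eigenvalue]\label{lem:nu}
The function $\nu$ is positive, strictly increasing and Lipschitz on each $(-\infty,\bar a]$. It satisfies $\nu(0)=1/2$, $\nu(1)=1$, and $\nu(-b)\asymp be^{-b^2/2}$ for $b\ge1$. Moreover, there are probability measures $\pi_a$, stochastically increasing in $a$, with $\mathrm d\pi_a/\mathrm d\gamma\in L^2(\gamma)$ and $\pi_a(P^a_hu)=e^{-\nu(a)h}\pi_a(u)$ for bounded measurable $u$.
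\end{lemma}

\begin{proof}
The substitution $u(y)=w(y-a)\gamma(y)^{-1/2}$ gives
\[
 8\nu(a)+2=\inf\Big\{\int_0^\infty\big(4w'(x)^2+(x+a)^2w(x)^2\big)\dd x\ \Big|\ w\in C_c^\infty((0,\infty)),\ \|w\|_2=1\Big\}.
\]
By the triangle inequality, $\sqrt{8\nu+2}$ is $1$-Lipschitz. As $\nu$ is non-decreasing, it is Lipschitz on $(-\infty,\bar a]$.

The potential $(x+a)^2$ tends to infinity, so $\nu(a)$ is a simple eigenvalue. Its eigenfunction $e_a$ is positive on $(a,\infty)$, with $e_a(a)=0$, $e_a,e_a'\in L^2(\gamma)$ and $(e_a'\gamma)'=-2\nu(a)e_a\gamma$. Extend it by zero. Since $e_a$ is not constant, $\nu(a)>0$. If $a<b$ and $\nu(a)=\nu(b)$, then $e_b$ would be a multiple of $e_a$, which is impossible. The positive Dirichlet eigenfunctions $y$ on $(0,\infty)$ and $y^2-1$ on $(1,\infty)$ give $\nu(0)=1/2$ and $\nu(1)=1$.

Muckenhoupt's theorem \cite{Muc72} states that the best constant in $\int_a^\infty u^2\dd\gamma\le C\int_a^\infty(u')^2\dd\gamma$, for $u(a)=0$, lies between $H$ and $4H$, where
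\[
 H:=\sup_{y>a}\ \gamma((y,\infty))\int_a^y\frac{\dd x}{\gamma(x)} .
\]
This constant is $1/(2\nu(a))$. For $a=-b\le-1$, put $I_b:=\int_{-b}^0\gamma(x)^{-1}\dd x\asymp e^{b^2/2}/b$. Then $I_b/2\le H\le I_b+C$, because $\gamma((y,\infty))\int_0^y\gamma(x)^{-1}\dd x$ is bounded for $y>0$. This gives the order of $\nu(-b)$.

Let $\pi_a$ be the normalization of $e_a\gamma$. The identity for $P_h^a$ follows from self-adjointness. For $a<b$, the function $(e_b'e_a-e_a'e_b)\gamma$ is integrable on $(b,\infty)$ and has derivative $-2(\nu(b)-\nu(a))e_ae_b\gamma\le0$. So it is non-negative. Hence $e_b/e_a$ is non-decreasing on $(a,\infty)$, and $\pi_b$ dominates $\pi_a$.
\end{proof}

\begin{lemma}[Survival above a moving boundary]\label{lem:survival}
For $\bar a\in\RR$ there are $N>\bar a$ and $\kappa>0$ with the following property. For any continuous $a:[r_0,r_1]\to(-\infty,\bar a]$, put
\[
 q(y):=\PP\big[U_r>a(r)\text{ for all }r\in[r_0,r_1]\mid U_{r_0}=y\big],\quad
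 \Lambda:=\exp\Big(-\int_{r_0}^{r_1}\nu(a(r))\dd r\Big).
\]
Then $\|q\|_{L^2(\gamma)}\le\Lambda$. If $a$ is monotone, then also $q(y)\ge\kappa\Lambda$ for $y\ge N$.
\end{lemma}

\begin{proof}
Divide $[r_0,r_1]$ into $n$ intervals of length $h$. If $a_i$ is the minimum of $a$ on the $i$-th interval, then $q\le P^{a_1}_h\cdots P^{a_n}_h1$. So $\|q\|_{L^2(\gamma)}\le\exp(-h\sum_i\nu(a_i))$, and $n\to\infty$ proves the first claim.

Next let $a$ be non-increasing. Now let $a_i$ be the maximum on the $i$-th interval, and $a_0:=\bar a$. Put $q_i:=P^{a_i}_h\cdots P^{a_n}_h1$ and $q_{n+1}:=1$, so that $q\ge q_1$. The functions $q$ and $q_i$ are non-decreasing, since the paths of $U$ are ordered by their starting points. Lemma~\ref{lem:nu} gives
\[
 \pi_{a_{i-1}}(q_i)\ge\pi_{a_i}(q_i)=e^{-h\nu(a_i)}\pi_{a_i}(q_{i+1}).
\]
Iterating and letting $n\to\infty$, we get $\pi_{\bar a}(q)\ge\Lambda$. Choose $N_1>\bar a$ such that $\one_{(N_1,\infty)}\,\mathrm d\pi_{\bar a}/\mathrm d\gamma$ has $L^2(\gamma)$-norm at most $1/2$. By Cauchy--Schwarz and the first claim, $\Lambda\le q(N_1)+\Lambda/2$. Thus $q(N_1)\ge\Lambda/2$, and $\int q\dd\gamma\ge2\kappa\Lambda$ with $\kappa:=\gamma((N_1,\infty))/4$.

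The integral $\int q\dd\gamma$ is the survival probability of the stationary process, which does not change under time reversal of the boundary. So $\int q\dd\gamma\ge2\kappa\Lambda$ holds for non-decreasing $a$ as well. Choose $N\ge N_1$ with $\gamma((N,\infty))\le\kappa^2$. In both cases, Cauchy--Schwarz gives $2\kappa\Lambda\le q(N)+\kappa\Lambda$.
\end{proof}

\begin{lemma}[Maxima of the uncontrolled impact]\label{lem:max}
Let $\ell(s)=s(1+\log s)^{-4}$. There are $A>0$ and $s_0>1$ such that, for $x\ge0$ and $s\ge s_0$,
\[
 \PP[X^*_{t(x)}>x+A]\le2e^{-(\lambda_{\max}+1)x},\qquad
 \PP\Big[\max_{[s,s+\ell(s)]}X\ge x(s)-1\Big]\ge\frac12 .
\]
\end{lemma}

\begin{proof}
On an extension of the probability space, write $X_t=\bar X_t+e^{-\beta t}(X_0-\bar X_0)$ with a stationary Ornstein--Uhlenbeck process $\bar X$. This shows that
\[
 A_0:=|X_0|+\sup_{j\ge0}\EE\Big[\max_{t\in[j,j+1]}(X_t-\EE[X_t])\Big]<\infty .
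\]
Since $\operatorname{Var}X_t\le v$, the Borell--TIS inequality \cite[Thm.~2.1.1]{AT07} gives $\PP[\max_{[j,j+1]}X>A_0+u]\le e^{-u^2/(2v)}$ for $u>0$. Take $u=x+v(\lambda_{\max}+1)$ and sum over at most $2t(x)$ intervals. This proves the first bound with $A=A_0+v(\lambda_{\max}+1)$.

By Berman's theorem \cite{Ber64}, a stationary standard Gaussian sequence $(\xi_j)$ with correlations $o(1/\log j)$ satisfies $\max_{j\le n}\xi_j-\sqrt{2\log n}\to0$ in probability. Apply this to $\xi_j=\bar X_{s+j}/\sqrt v$, whose law does not depend on $s$, with $n=\lfloor\ell(s)\rfloor$. The second bound follows, because $x(\lfloor\ell(s)\rfloor)-x(s)\to0$ and $X_t-\bar X_t\to0$ a.s.
\end{proof}

\end{document}
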